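# Grouping with Binary Asymmetric Affinities: Digraphs with $2^{n-o(n)}$ Stable Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Torsello, Rota Bulò and Pelillo extract a group from a directed graph by running the replicator dynamics on its transposed adjacency matrix, with a constant $\alpha$ on the diagonal. For $1/2<\alpha<1$ they prove that the evolutionary stable strategies are the saturated doubly-linked cliques, of which there are at most $3^{n/3}$. The algorithm, however, can return any asymptotically stable point. In this paper we determine the exponential growth rate of the maximum number of such points. For every fixed $0<\alpha<1$ and all large $n$, we construct a digraph on $n$ vertices with $2^{n-O(n/\log n)}$ asymptotically stable points and no saturated doubly-linked clique. The base 2 is optimal. We also show that every digraph is an induced subgraph of the support of a stable point in a polynomially larger digraph. Stability is local throughout, and the dynamics runs in continuous time.

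## 1. Introduction

Game-theoretic grouping has two ingredients, a notion of group and a procedure that finds one. In the framework of Torsello, Rota Bulò and Pelillo [15], the notion is that of an evolutionary stable strategy (ESS), and the procedure is the replicator dynamics. With symmetric affinities the two agree, because the ESS's are exactly the asymptotically stable points [8]. If the affinities are also binary, with a diagonal value $0<\alpha<1$, these points correspond to the maximal cliques [2].

For binary asymmetric affinities and $1/2<\alpha<1$, Theorem 1 of [15] identifies the ESS's with the saturated doubly-linked cliques. These are maximal cliques in the graph of mutually compatible pairs, so there are at most $3^{n/3}\approx1.442^n$ of them [13]. At the level of ESS's, then, asymmetry only selects among the groups of a symmetric problem. A footnote in [15] points out that asymmetric games can have other stable points. This leaves open how much of the characterization holds for the outputs of the algorithm.

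The closest earlier work concerns combinatorial threshold-linear networks, which have the same equilibria as this game but a different linearization. Curto, Geneson and Morrison [4] conjectured that their stable fixed points are exactly the saturated cliques, there called target-free. Geneson [6] found a six-vertex counterexample, Liu [12] showed that no parameter threshold independent of $n$ restores the conjecture, and the dependence on $n$ is studied in [16]. These results concern the existence of a stable non-clique. As for the number of stable states, Hong and Pego [9] obtain exponentially many in Lotka–Volterra systems by using cliques. Bomze, Schachinger and Ullrich [3] obtain about $1.49^n$ with real symmetric payoffs. We know of no earlier construction for the binary game that exceeds the rate $3^{1/3}$.

In this paper we show that, for every fixed $0<\alpha<1$, the true rate is 2. In fact, a single digraph can have a stable point for every figure/ground labelling of all but $O(n/\log n)$ of its vertices, while having no saturated doubly-linked clique.

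The idea is as follows. A chain of $m$ elements, closed by one slow feedback loop, has $2^{m-1}$ stable states. The loop needs weights that are exponential in $m$, and spending $\Omega(m)$ vertices to simulate them would lower the rate. We produce them with $O(m/\log m)$ vertices by sending a signal repeatedly through the same Hadamard matrix. The remaining real parameters are supplied by a small subgraph that all the chains share.

## 2. Grouping as a game of inhibition

Let $G$ be a loopless digraph on $\{1,\dots,n\}$ with adjacency matrix $A$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1'$. As in [15], the payoff matrix is $B=A'+\alpha I$, and the replicator dynamics on the standard simplex is
$$\dot x_i=x_i\big((Bx)_i-x'Bx\big).\tag{1}$$
We call the support of an asymptotically stable point of (1) a *stable group*. Unless stated otherwise, $0<\alpha<1$ is fixed, $\beta=1-\alpha$, and implied constants depend only on $\alpha$.

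We say that $j$ *inhibits* $i$ if $j\ne i$ and $(j,i)$ is not an edge. Let $N_{ij}=1$ in this case and $N_{ij}=0$ otherwise. We call $M=\beta I+N$ the *inhibition matrix* of $G$, so that $B=J-M$. We will describe digraphs by listing their inhibitions. In these terms, a set is a *saturated doubly-linked clique* if no member inhibits another and every non-member is inhibited by some member.

We use Euclidean and spectral norms. For a square matrix $P$, put
$$\rho(P)=\sup_{\operatorname{Re}\lambda\ge0}\|(\lambda I+P)^{-1}\|.$$
This is finite exactly when $P$ is *positive stable*, that is, when all its eigenvalues have positive real part. We need two elementary facts.

**(a)** If $\|E\|\le 1/(2\rho(P))$, then $\rho(P+E)\le2\rho(P)$. This follows from the Neumann series.

**(b)** Let $P$ have order $k$ and let $K\ge 2$. If $\|P\|\le K$ and $|\det(\lambda I+P)|\ge1/K$ whenever $\operatorname{Re}\lambda\ge0$, then $\rho(P)\le(3K)^k$. For $|\lambda|\le2K$ use $\|Q^{-1}\|\le\|Q\|^{k-1}/|\det Q|$, and otherwise use the Neumann series.

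Now let $M$ be any real square matrix and $b$ any vector, which we call the vector of *resources*. Let $y\ge0$ have support $S$, and write $Y=\operatorname{diag}(y_S)$. We call $y$ a *sink* of $(M,b)$ if:

1. $(My)_i=b_i$ for $i\in S$;
2. the *slack* $(My)_i-b_i$ is positive for $i\notin S$;
3. $YM_{SS}$ is positive stable.

For $K\geq2$, it is a *$K$-sink* if $K$ bounds all of the following: the order of $M$, $\|M\|$, $\|b\|$, $\rho(YM_{SS})$, the numbers $y_i$ and $1/y_i$ for $i\in S$, and the reciprocals of the slacks. A sink is *full* if all its entries are positive.

**Lemma 1.** *Let $M$ be the inhibition matrix of $G$. The support of any sink of $(M,\mathbf 1)$ is a stable group.*

*Proof.* Let $y$ be the sink. It is nonzero by condition 2. Put $s=\mathbf 1'y$ and $x=y/s$. Then $(Bx)_i-x'Bx=(1-(My)_i)/s$, which is zero on $S$ and negative elsewhere. So $x$ is stationary, and the eigenvalues of (1) transversal to its face are negative.

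Write a perturbation within the face as $\operatorname{diag}(x_S)v$, with $x_S'v=0$. The linearized equation is $\dot v=-M_{SS}Yv/s$, up to a multiple of $\mathbf 1$. Since $M_{SS}Y\mathbf 1=\mathbf 1$, this is the map induced by $-M_{SS}Y/s$ on $\mathbb R^S/\langle\mathbf 1\rangle$. Its eigenvalues have negative real part, because $M_{SS}Y$ is similar to $YM_{SS}$. □

Sinks can be built in stages. Suppose that the vertices are split into a sequence of parts, each inhibited only by itself and by earlier parts. Then $M$ is block triangular. Hence it suffices to find a sink in each part, taking as the resource of a vertex 1 minus the sum of $y$ over its earlier inhibitors.

Multiplying $b$ by $\eta\in(0,1)$ turns a $K$-sink $y$ into the $(K/\eta)$-sink $\eta y$. The resources may also be perturbed.

**Lemma 2.** *If $(M,b)$ has a $K$-sink and $\|\tilde b-b\|\le K^{-6}$, then $(M,\tilde b)$ has a sink with the same support.*

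*Proof.* We have $\|M_{SS}^{-1}\|=\|(YM_{SS})^{-1}Y\|\le K^2$, so the solution of condition 1 moves by at most $K^{-4}$ and stays positive. The slacks move by at most $K^{-3}+K^{-6}<1/K$. The matrix $YM_{SS}$ moves by at most $K^{-3}$, so (a) applies. □

Elements with a large population evolve quickly and can be eliminated. The next lemma is a quantitative form of this classical separation of time scales, which also underlies the Fisher–Fuller theorem [5].

**Lemma 3.** *Let $M$ be indexed by a disjoint union $F\cup R$, with order and norm at most $K$. Suppose that $M_{FF}$ has a full $K$-sink for some resources, and put*
$$M^*=M_{RR}-M_{RF}M_{FF}^{-1}M_{FR}.$$
*For every $b^*$ there is a $b$ such that each $K$-sink of $(M^*,b^*)$ extends to a $K^{O(1)}$-sink of $(M,b)$ that is positive on $F$.*

*Proof.* Let $f$ be the full sink of $M_{FF}$. As above, $\|M_{FF}^{-1}\|\le K^2$. Let $T$ be a sufficiently large fixed power of $K$, and put
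$$b_F=TM_{FF}f,\qquad b_R=b^*+TM_{RF}f.$$
Extend a $K$-sink $y_R$, with support $S$, by $y_F=Tf-M_{FF}^{-1}M_{FR}y_R$. Then $My-b$ vanishes on $F$ and equals $M^*y_R-b^*$ on $R$. The matrix $D=\operatorname{diag}(y_F)/T$ is within $K^{O(1)}/T$ of $\operatorname{diag}(f)$. Hence its diagonal entries lie in $[1/(2K),2K]$, and $\rho(DM_{FF})\le2K$ by (a).

Let $\operatorname{Re}\lambda\ge0$, and consider $\lambda I+\operatorname{diag}(y)M$ on $F\cup S$. The inverse of its $F$-block has norm at most $2K/T$. The Schur complement of that block is
$$\lambda I+Y\big(M_{SS}-M_{SF}\Gamma(\lambda)\big),\qquad \Gamma(\lambda)=\big(\tfrac\lambda TI+DM_{FF}\big)^{-1}DM_{FS}.\tag{2}$$
We have $\|\Gamma(\lambda)\|\le4K^3$. So there is a $\Lambda=K^{O(1)}$, independent of $T$, such that the inverse of the complement has norm at most 1 when $|\lambda|\ge\Lambda$.

For $|\lambda|\le\Lambda$, the difference
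$$\Gamma(\lambda)-\Gamma(0)=-\tfrac\lambda T\big(\tfrac\lambda TI+DM_{FF}\big)^{-1}\Gamma(0)$$
has norm at most $8\Lambda K^4/T$. Since $\Gamma(0)=M_{FF}^{-1}M_{FS}$, the complement is within $1/(2K)$ of $\lambda I+YM^*_{SS}$, and its inverse has norm at most $2K$. The block inversion formula now bounds the whole inverse by $K^{O(1)}$. □

## 3. Construction of the equilibria

In this section we first build a system with many sinks, using real weights and arbitrary resources. We then make the weights binary, and finally we make all the resources equal to 1.

### 3.1. Continuous inhibitions

Let $L$ be the $m\times m$ matrix with ones strictly below the diagonal and zeros elsewhere. For $a\ge1$ and $\varepsilon>0$, define
$$M^\circ=\begin{pmatrix}\beta I+L&a\mathbf 1\\-\varepsilon\mathbf 1'&\beta-\varepsilon a\end{pmatrix},\qquad \kappa=\frac{\beta}{\varepsilon a}.\tag{3}$$
We call the first $m$ elements the *chain* and the last one the *regulator*. Triangular chains are a familiar source of exponential behaviour, going back to Klee and Minty [11] and Murty [14]. Put $\theta=\alpha/8$ and $c=\alpha\beta^2\theta/256$.

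**Lemma 4.** *Suppose that $\varepsilon,\kappa\le c^m$, and that $a$ and $1/\varepsilon$ are $2^{O(m)}$. Then there is a $b$ such that, for every $S\subseteq\{1,\dots,m\}$ of odd size, $(M^\circ,b)$ has a $2^{m^{O(1)}}$-sink whose support is $S$ together with the regulator.*

*Proof.* Take $b=(1-\theta,1-\theta^2,\dots,1-\theta^m,-\varepsilon)'$. Write the unknown sink as $(x,z)$, and put $u=az$. The regulator's equation is
$$\mathbf 1'x+(1-\kappa)u=1.\tag{4}$$
Given (4), and with $\tau=\kappa u$, row $i$ of $M^\circ(x,z)-b$ equals $r_i-\alpha x_i$, where
$$r_i=\theta^i+\tau-\sum_{j>i}x_j.$$

*Existence.* For $\tau\in[0,\theta^m]$, define $x_m,\dots,x_1$ in this order, by $x_i=r_i/\alpha$ for $i\in S$ and $x_i=0$ otherwise. If $0\le x_j\le2\theta^j/\alpha$ for all $j>i$, then $\sum_{j>i}x_j\le\frac27\theta^i$. By downward induction,
$$\tfrac57\theta^i\le r_i\le2\theta^i\quad(1\le i\le m),\qquad 0\le \mathbf 1'x\le\tfrac27.$$
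Equation (4) requires $\tau=\kappa(1-\mathbf 1'x)/(1-\kappa)$. The right-hand side is continuous in $\tau$ and lies in $(0,2\kappa]\subseteq(0,\theta^m]$, so there is a solution. At this solution $5/7\le u\le2$, and both the slacks and the nonzero $x_i$ are at least $\theta^m/2$.

*Stability.* Forward substitution gives, for nonzero $d_i$,
$$\mathbf 1'(\operatorname{diag}(d_i)+L)^{-1}\mathbf 1=1-\prod_i(1-1/d_i).$$
Let $\operatorname{Re}\lambda\ge0$, and let $P$ be the matrix in condition 3. Applying the identity on $S$ with $d_i=\beta+\lambda/x_i$, we obtain
$$\det(\lambda I+P)=\psi(\lambda)\prod_{i\in S}(\lambda+\beta x_i),$$
where
$$\psi(\lambda)=\lambda+\varepsilon u\big(\kappa-\Phi(\lambda)\big),\qquad \Phi(\lambda)=\prod_{i\in S}\frac{\lambda-\alpha x_i}{\lambda+\beta x_i}.$$

Put $\lambda_0=\alpha\beta\theta^m/(8m)$. Each factor of $\Phi$ equals $1-x_i/(\lambda+\beta x_i)$ and has modulus at most $2/\beta$. By the choice of $c$,
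$$|\psi(\lambda)-\lambda|\le4\varepsilon(2/\beta)^m\le\lambda_0/2.$$
Thus $|\psi(\lambda)|\ge\lambda_0/2$ if $|\lambda|\ge\lambda_0$.

Now let $|\lambda|\le\lambda_0$. Since $|S|$ is odd,
$$-\Phi(\lambda)=\Big(\frac\alpha\beta\Big)^{|S|}\prod_{i\in S}\frac{1-\lambda/(\alpha x_i)}{1+\lambda/(\beta x_i)}.$$
Each numerator and denominator in this product is within $1/(4m)$ of 1. The product therefore has modulus at least $1/2$ and argument in $[-\pi/4,\pi/4]$. It follows that $\operatorname{Re}\psi(\lambda)\ge\varepsilon\alpha^m/4$.

Finally, $|\lambda+\beta x_i|\ge\beta\theta^m/2$ for $i\in S$. So in both cases $|\det(\lambda I+P)|\ge2^{-O(m^2)}$, and (b) completes the proof. □

### 3.2. Binary inhibitions

We must now produce weights of size $2^{\Theta(m)}$ with $o(m)$ vertices. Håstad [7] and Alon and Vũ [1] used Hadamard matrices to obtain numbers of size $w^{\Omega(w)}$ from sign matrices of order $w$. We use them for the same purpose, but we also need a prescribed diagonal and stability.

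An *amplifier* is a digraph with two distinct marked vertices, an input and an output, and an invertible inhibition matrix $M$. Its *gain* is $-(M^{-1})_{\mathrm{out},\mathrm{in}}$. Suppose that its only external inhibition comes from a vertex $j$ and acts on the input, and that the output inhibits an external vertex $i$. Eliminating the amplifier by Lemma 3 then adds its gain to the $(i,j)$ entry.

**Lemma 5.** *Let $w\ge2$ be a power of two, and put $G_w=\beta^{-1}(w/\beta^3)^{w-1}$. There is an amplifier with $6w$ vertices and gain $g_w\in[G_w/4,G_w]$ that has a full $2^{w^{O(1)}}$-sink for some resources.*

*Proof.* Let $H$ be a Hadamard matrix of order $w$, so that its entries are $\pm1$ and $H'H=wI$. Take three copies $V_1,V_2,V_3$ of $\{1,\dots,w\}\times\{\pm1\}$, with the following inhibitions:

- $(i,\sigma)\in V_1$ inhibits $(j,\sigma H_{ji})\in V_2$, for every $j$;
- $(j,\sigma)\in V_2$ inhibits $(i,\sigma H_{ji})\in V_3$, for every $i$;
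- $(i,\sigma)\in V_3$ inhibits $(i+1,\sigma)\in V_1$, for $i<w$.

Call a vector on a layer *even* if it has the form $f(i,\sigma)=f_i$, and *odd* if it has the form $f(i,\sigma)=\sigma f_i$. Let $R$ be the shift matrix, with $Re_i=e_{i+1}$ for $i<w$ and $Re_w=0$. The three sets of inhibitions act as $J,J,R$ on even vectors and as $H,H',R$ on odd vectors.

Eliminating $V_2\cup V_3$ therefore leaves a matrix $C$ on $V_1$ that acts on the two subspaces as
$$C_{\rm even}=\beta I+w\beta^{-2}RJ,\qquad C_{\rm odd}=\beta I+w\beta^{-2}R.$$
Here $R$ is nilpotent, and $RJ=(\mathbf 1-e_1)\mathbf 1'$ has eigenvalues $0$ and $w-1$. So the eigenvalues of $C$ are real and at least $\beta$. The same holds for the triangular block on $V_2\cup V_3$.

By (b), the vector $\mathbf 1$ is a $2^{O(w^2)}$-sink of each of these two matrices, with their row sums as resources. Lemma 3 gives the required full sink.

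Take $(1,+1)\in V_1$ as the input. The entry of $M^{-1}$ in row $(w,\sigma)\in V_1$ and in the input column is $(p+\sigma r)/2$, where
$$r=(C_{\rm odd}^{-1})_{w1}=-G_w,\qquad p=(C_{\rm even}^{-1})_{w1}=-\frac{w}{\beta\,(\beta^3+w(w-1))}.$$
Since $|p|\le1/\beta\le G_w/2$, the output $(w,+1)\in V_1$ has gain $(G_w-p)/2\in[G_w/4,G_w]$. □

Two amplifiers suffice to realize (3). One supplies $a$, and the other is placed in a negative feedback loop to supply $\varepsilon$.

**Lemma 6.** *For large $m$ there is a digraph with $m+O(m/\log m)$ vertices, $m-1$ of them marked, and a vector $b$, with the following property. For every set of marked vertices, $(M,b)$ has a $2^{m^{O(1)}}$-sink whose support contains exactly those marked vertices.*

*Proof.* Let $w\geq2$ be the least power of two with $4w^{1-w}\le c^m$. Then $w\log w=O(m)$ and $w=O(m/\log m)$.

Take chain vertices $1,\dots,m$, two vertices $v$ and $z$, and two amplifiers with gains $g=g_w$ and $a=g_{2w}$. This makes $m+2+18w$ vertices. Add the following inhibitions:

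- each chain vertex inhibits $v$ and all later chain vertices;
- $v$ inhibits $z$;
- $v$ inhibits the input of the first amplifier, whose output inhibits $v$;
- $z$ inhibits the input of the second amplifier, whose output inhibits $v$ and all chain vertices.

Eliminating the amplifiers leaves, in the order chain, $z$, $v$, the matrix
$$\begin{pmatrix}\beta I+L&a\mathbf 1&0\\0&\beta&1\\\mathbf 1'&a&\beta+g\end{pmatrix}.$$
Eliminating $v$ then gives exactly (3), with $\varepsilon=1/(\beta+g)$. Both $a$ and $1/\varepsilon$ are $2^{O(m)}$, and
$$\varepsilon\le\frac4{G_w}\le c^m,\qquad \kappa=\frac{\beta(\beta+g)}a\le\frac{8G_w}{G_{2w}}\le8w^{-w}\le c^m.$$
So Lemma 4 applies. Two applications of Lemma 3 extend all its sinks to the whole digraph, with a common $b$.

Mark the vertices $1,\dots,m-1$. Any set of them can be given odd size by adding vertex $m$ if necessary. □

### 3.3. Equal resources

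In the grouping game every vertex has resource 1. To give it resource $b_i$, we inhibit it by auxiliary vertices whose populations sum to approximately $1-b_i$. We begin with a stable supply of small populations.

**Lemma 7.** *For every sufficiently large integer $d$, there is a digraph in which each vertex has exactly $d$ inhibitors and $M$ is positive stable. In particular, with $\xi=1/(\beta+d)$, the vector $\xi\mathbf 1$ is a sink of $(M,\mathbf 1)$.*

We call this digraph the *core*. It is a stable non-clique, as are the examples in [6, 12], but we need one with constant row sums. Far more general spectra of non-negative integer matrices are realized in [10]. For our purpose a direct construction is enough.

*Proof.* Fix an odd integer $r>\max(2,1/\beta)$, and let $Z$ be the cyclic shift of order $r$. The skew-symmetric matrix $Z-Z'$ has simple eigenvalues, and the entries of its unit eigenvectors have modulus $r^{-1/2}$. By first-order perturbation, the real parts of all the eigenvalues of
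$$Q=T(Z-Z')-e_1e_1'$$
tend to $-1/r$ as $T\to\infty$. Fix an integer $T$ for which they lie in $(-\beta,0)$.

The polynomial $p(t)=\det(I-tQ)=1+t+\cdots$ has degree $r$. All its coefficients are positive integers, because $Q$ is integral and its eigenvalues have negative real part. Write $p(t)^d=\sum_j n_jt^j$, so that $n_0=1$ and $n_1=d$.

We claim that, for large $d$, we have $n_{j+1}\le dn_j$ for all $j$. There is a constant $c_0$ with $dp/dt\le c_0p$ coefficientwise. Differentiating $p^d$ gives $(j+1)n_{j+1}\le c_0dn_j$, which settles the case $j\ge c_0$. For the finitely many $j$ with $1\le j<c_0$, the claim follows from $n_j\sim d^j/j!$. For $j=0$ it is an equality.

Hence there is a rooted tree with $n_j$ nodes at depth $j$ and at most $d$ children per node. Draw arcs from each node to its children, and add parallel arcs to the root until every out-degree is $d$. The root needs no added arcs.

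In the resulting multigraph all cycles pass through the root, and $dn_{j-1}-n_j$ of them have length $j$. Its adjacency matrix $W$ therefore satisfies
$$\det(I-tW)=1-\sum_{j\ge1}(dn_{j-1}-n_j)t^j=(1-dt)\,p(t)^d.$$
So the eigenvalues of $W$ are among $0$, $d$ and those of $Q$.

Replace the root by $d$ copies with the same out-neighbours, and send parallel arcs to distinct copies. This gives a 0-1 matrix $N$ with zero diagonal and row sums $d$. Since the copies have identical rows, we can write $N=UV$ and $W=VU$, where $U$ duplicates the root coordinate. Thus $N$ and $W$ have the same nonzero eigenvalues, and $\beta I+N$ is positive stable. □

The core only provides multiples of $\xi$. Higher precision can be obtained from a fixed core at a cost of three vertices per bit.

**Lemma 8.** *There are $\delta>0$ and a core with $\xi<\alpha$, depending only on $\alpha$, such that the following holds for all $b\in[-\delta,\delta]$ and all integers $\ell\ge1$. One can add $3\ell$ vertices, none of which inhibits the core, so that with unit resources there is a full sink in which some set of vertices has total population within $2^{-\ell}$ of $1-b$.*

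*Proof.* Consider a triangle in which 1 inhibits 2, 2 inhibits 3, and 3 inhibits 1. Its inhibition matrix satisfies
$$\det(\lambda I+YM)=\prod_{i=1}^3(\lambda+\beta y_i)+y_1y_2y_3.$$
At $y=(\beta^3,1,1)$, the product of the coefficients of $\lambda^2$ and $\lambda$ exceeds $2\beta^3$, while the constant term is $\beta^3(1+\beta^3)<2\beta^3$. By the Routh–Hurwitz criterion and scaling, $YM$ is positive stable at
$$y^*=(h^*,\tfrac14,\tfrac14),\qquad h^*=\beta^3/4.$$
The entries of $My^*$ lie in $(0,1/2]$.

By continuity we can choose $0<\delta<\min(\alpha,h^*/4)$ with the following property. Suppose that $|y_1-h^*|\le2\delta$, and that $(My)_2$ and $(My)_3$ are within $\delta$ of their values at $y^*$. Then $y>0$, $YM$ is positive stable, and $(My)_1<2/3$.

Fix a core with $\xi\le\delta$. It has more than $d$ vertices, so it can supply any multiple of $\xi$ in $[0,1)$ as an inhibition. Use it to set the resources of vertices 2 and 3 within $\delta$ of $(My^*)_2$ and $(My^*)_3$. Solving their two equations gives
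$$(My)_1=\gamma y_1+c_1,\qquad\gamma=\beta+\beta^{-2}\ge2,$$
for a constant $c_1$. If vertex 1 is inhibited by $t$ core vertices and by a further population $h$, its equation is
$$\gamma y_1+c_1=1-t\xi-h.\tag{5}$$

Let $\mathcal I=[h^*-\delta,h^*+\delta]\subset(0,1/3)$. For every $y_1\in\mathcal I$, equation (5) has a solution with $t$ an integer and $h\in\mathcal I$, because $\xi\le\delta$. This solution has $t\xi>0$ and $t\xi+h<1$.

Write $1-b=t\xi+h_\ell$ with $t$ an integer and $h_\ell\in\mathcal I$. Again $0<t\xi<1$. Working backwards, choose integers $t_j$ and values $h_{j-1}\in\mathcal I$ that solve (5) for $y_1=h_j$, for $j=\ell,\dots,1$.

Take $\ell$ triangles. Vertex 1 of triangle $j$ is inhibited by $t_j$ core vertices and by vertex 1 of triangle $j-1$. For $j=1$, replace the latter by $\lfloor h_0/\xi\rfloor$ further core vertices. By (5) and induction, the population of vertex 1 of triangle $j$ is within $\delta2^{-j}$ of $h_j$. So each triangle has a full sink. The required set consists of $t$ core vertices and vertex 1 of the last triangle. □

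## 4. Evolving towards an arbitrary group

We can now assemble the parts.

**Theorem 1.** *Fix $0<\alpha<1$. For all sufficiently large $n$, there are a digraph $G$ on $n$ vertices and a set $U$ of $n-O(n/\log n)$ vertices such that:*

1. *every subset of $U$ equals $S\cap U$ for some stable group $S$;*
2. *$G$ has no saturated doubly-linked clique.*

*In particular, (1) has at least $2^{n-O(n/\log n)}$ asymptotically stable points. If $1/2<\alpha<1$, the game has no ESS.*

*Proof.* Call the digraph of Lemma 6 a *block*, and let $k=m+O(m/\log m)$ be its order. Scale its resources so that $|b_i|\le\delta$ for all $i$. Its $2^{m-1}$ sinks are then $K$-sinks, for some $K=2^{m^{O(1)}}$.

Apply Lemma 8 to each of $b_1,\dots,b_k$, with one common core and $\ell=\lceil7\log_2K\rceil$. This gives a digraph with a full sink, together with sets $X_1,\dots,X_k$ of its vertices. The total population of $X_i$ is within $K^{-7}$ of $1-b_i$.

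For each core vertex $v$, add a *guard* that is inhibited only by $v$. Add also three vertices that inhibit one another cyclically and are all inhibited by this guard. The guard has equilibrium population $(1-\xi)/\beta$, which exceeds 1 because $\xi<\alpha$. Its three vertices can therefore be given population zero, with positive slack.

These auxiliary vertices, together with one block, number at most $m^C$ for some constant $C$. Take $m=\lfloor n^{1/(2C)}\rfloor$, and add as many copies of the block as fit within $n$ vertices. In each copy, vertex $i$ is inhibited by $X_i$. Any remaining vertices take part in no inhibition and have population $1/\beta$.

Let $U$ consist of the marked vertices of all the copies. Then
$$|U|\ge\frac{m-1}{k}\,(n-\sqrt n)=n-O(n/\log n).$$

The resources of each copy differ from $b$ by at most $\sqrt k\,K^{-7}\le K^{-6}$ in norm. By Lemma 2, each copy has a sink for every choice of its marked vertices. No copy inhibits anything outside itself, so these choices can be made independently. Building the sink in stages and applying Lemma 1 proves the first assertion.

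For the second, suppose that $S$ is a saturated doubly-linked clique. Core vertices are inhibited only by core vertices, so $S$ contains some core vertex $v$. Then $S$ does not contain the guard of $v$.

Consider the three vertices inhibited by that guard. Any two of them are joined by an inhibition, so $S$ contains at most one. This leaves one of the three outside $S$ with no inhibitor in $S$, a contradiction.

Finally, for $1/2<\alpha<1$, the support of every ESS is a saturated doubly-linked clique [15, Theorem 1]. □

One might still hope that the inside of a stable group obeys some weaker form of mutual compatibility. The next result excludes every restriction that takes the form of a forbidden induced subgraph.

**Theorem 2.** *Fix $0<\alpha<1$. Every loopless digraph $H$ on $h\ge2$ vertices is an induced subgraph of a digraph on $h^{O(1)}$ vertices whose entire vertex set is a stable group.*

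*Proof.* Let $w\ge2$ be the least power of two with $w^{w-1}\ge4h$, so that $g_w\ge h$. Give each vertex of $H$ its own amplifier. The vertex inhibits the input, and the output inhibits the vertex.

Eliminating the amplifiers leaves $(\beta+g_w)I+N_H$, where $N_H$ records the inhibitions of $H$. This matrix is positive stable, since $\|N_H\|\le h-1$. So $\mathbf 1$ is a full sink of it, with its row sums as resources. By (b) and Lemma 3, this extends to a full $2^{h^{O(1)}}$-sink of the digraph with the amplifiers.

Scale its resources and supply them by Lemma 8, as in the proof of Theorem 1, but add no guards. This takes $h^{O(1)}$ vertices and changes no edge within $H$. By Lemmas 2 and 1, the entire vertex set is a stable group. □

We close with three elementary limits. They show that neither the base 2 nor the restriction $\alpha<1$ in Theorem 1 can be improved.

**Proposition 1.** *Let $\alpha$ be any real number and $G$ any loopless digraph on $n$ vertices. Then (1) has fewer than $2^n$ asymptotically stable points, and each of them satisfies $x'Bx\ge\alpha$. If $\alpha\ge1$, every stable group is a singleton.*

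*Proof.* Two stationary points with the same support are joined by a segment of stationary points. So each nonempty support carries at most one asymptotically stable point.

Let $x$ be such a point, with support $S$. As in Lemma 1, the linearization within its face is the map induced by $B_{SS}\operatorname{diag}(x_S)$ on $\mathbb R^S/\langle\mathbf 1\rangle$. This matrix has trace $\alpha$, and its eigenvalue on $\mathbf 1$ is $x'Bx$. The induced map thus has trace $\alpha-x'Bx$, which cannot be positive at a stable point.

If $\alpha\ge1$, no entry of $B$ exceeds $\alpha$, so $x'Bx\ge\alpha$ forces $B_{SS}=\alpha J$. The whole face is then stationary, and hence $|S|=1$. □

## 5. Conclusions

We have shown that, for each fixed $0<\alpha<1$, the maximum number of stable groups of a digraph on $n$ vertices is $2^{n-o(n)}$. With symmetric binary affinities it is at most $3^{n/3}$. The combinatorial characterization of [15] therefore cannot be extended from ESS's to the stable points of the algorithm that is used to find them. Stable groups can contain any digraph, and there can be almost as many of them, on an exponential scale, as there are sets of vertices, even when no ESS exists.

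These results are local and worst-case. The basins of attraction that we obtain may be very small, and we make no claim about typical initial conditions or natural images. The proof also uses the fact that a replicator's speed is proportional to its population, so it does not give the same count for combinatorial threshold-linear networks. That question, the growth rate for $\alpha\le0$, and the true order of the loss $O(n/\log n)$ remain open.
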